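\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CPL}{\operatorname{CPL}^{\star}}
\newcommand{\DT}{\operatorname{DT}}
\newcommand{\Pu}{\overline{P}}
\newcommand{\Pl}{\underline{P}}

\begin{document}

\title{Dependency Triad Revisited: A Two-Inequality Proof of the Leakage Bound for Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attribute released under local differential privacy (LDP) also reveals information about the attributes correlated with it. Jayawardana, Ulukus, Ding and Thilakarathna bound this correlation-induced privacy leakage (CPL) by a closed formula in three parameters, the Dependency Triad (DT). Their bound holds for every privacy budget, even when the distribution is sparse and only approximately known. Their proof solves a fractional program, calibrates the solution, follows it across the breakpoints of a greedy algorithm, and takes a limit. We show that the bound is a \emph{weighted sum of two linear inequalities}, each immediate from the definition of the parameters. The two branches of the formula correspond to the sign of one weight. The proof needs no additional hypothesis and no outside result. The same method gives the accompanying calibration and tightness theorems.
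\end{abstract}

\section{Introduction}\label{sec:intro}

Under $\varepsilon$-local differential privacy ($\varepsilon$-LDP)~\cite{duchi}, users randomize their own data before reporting it. The attributes of a record are seldom independent, and dependence changes what a privacy guarantee protects~\cite{nofreelunch}. In particular, a noisy report of one attribute $\hat X$ carries evidence about another attribute $X_k$. The largest log-likelihood ratio that the report can produce between two values of $X_k$ is called the \emph{correlation-induced privacy leakage} (CPL).

If the distribution of $\hat X$ given $X_k$ is known exactly, the algorithms of~\cite{cao,hcc} compute the worst CPL over all $\varepsilon$-LDP mechanisms. Jayawardana, Ulukus, Ding and Thilakarathna~\cite{dt} allow an error in each entry of this distribution. They summarize what is known by three numbers $(\alpha,\beta,\delta)$, the \emph{Dependency Triad} (DT), and estimate CPL from these numbers in constant time. Their main theorem~\cite[Theorem~IV.8]{dt} states that the estimate is never smaller than the true leakage.

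\noindent\textbf{Problem Statement - }To our knowledge, the argument in~\cite{dt} is the only existing proof of this theorem. Its length has two sources:
\begin{itemize}
\item \textit{\textbf{P1 - It solves an auxiliary optimization problem exactly,}} although only an upper bound is required.
\item \textit{\textbf{P2 - It compares different privacy budgets,}} and so has to track how an optimal mechanism changes with $\varepsilon$.
\end{itemize}

\noindent\textbf{Motivation Example - }Let $\hat X$ have distribution $G=(0.6,0.2,0.2)$ or $G'=(0.2,0.2,0.6)$, according to the value of $X_k$, and let $\varepsilon=\ln2$. The probabilities of a fixed report under the three inputs are proportional to $1+f_i$ for some $f\in[0,1]^3$. Its likelihood ratio is therefore $1+d/(1+v)$, where $d=f\cdot(G-G')$ and $v=f\cdot G'$. Clearly $d\le0.4$, and $d\le 2v$ because $G\le3G'$. Adding these with weights $2$ and $0.4$ gives $2.4\,d\le0.8\,(1+v)$. Hence the leakage is at most $\ln(4/3)$, which is exactly the DT estimate.

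\noindent\textbf{Proposed Solution - }The general proof is the same computation. The parameter $\beta$ encodes a bound $\phi$ on total variation distance. Written in terms of $\phi$, the estimator displays the two weights in its denominator. We bound each report directly (avoiding \textbf{P1}), at one fixed budget (avoiding \textbf{P2}).

\noindent\textbf{Our Contributions - }The metric and its guarantees are due to~\cite{dt}. This paper contributes the following.
\begin{itemize}
\item We give a short, self-contained proof of the main theorem, including sparsity and distributional uncertainty (Lemma~\ref{lem:form} and Theorem~\ref{thm:main}).
\item We prove the other three theorems of~\cite{dt} by the same method. None of them is needed for the main theorem.
\end{itemize}

\noindent\textbf{Paper Structure - }Section~\ref{sec:prelim} gives the definitions, Section~\ref{sec:motivation} rewrites the estimator, and Section~\ref{sec:method} proves the main theorem. Section~\ref{sec:further} treats computation, calibration and tightness. Section~\ref{sec:eval} compares the two proofs, Section~\ref{sec:related} discusses earlier ideas, and Section~\ref{sec:conclusion} concludes.

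\section{Preliminaries}\label{sec:prelim}

\subsection{Local Differential Privacy and Leakage}

Let $X_k$ take values in a finite set $\mathcal X_k$, and let $\hat X$ take values in $[b]=\{1,\dots,b\}$. Write $P_A(i|x)$ for the actual probability that $\hat X=i$ given $X_k=x$. We call the vectors $P_A(\cdot|x)$ the \emph{rows} of $P_A$.

\begin{definition}[$\varepsilon$-LDP~\cite{duchi}]
A mechanism $M$ on $[b]$ is $\varepsilon$-LDP if $M(y|i)\le e^\varepsilon M(y|j)$ for all inputs $i,j$ and every output $y$.
\end{definition}

Outputs that never occur are discarded. For a general output space, read $y$ as a measurable event. When $\hat X$ is released through $M$, the CPL about $X_k$ is~\cite{hcc,dt}
\begin{equation}\label{eq:cpl}
L_{\hat X\to X_k}=\ln\sup_{y,x,x'}\frac{\sum_iM(y|i)P_A(i|x)}{\sum_iM(y|i)P_A(i|x')}.
\end{equation}
Let $\CPL(\varepsilon)$ be the supremum of~\eqref{eq:cpl} over all $\varepsilon$-LDP mechanisms.

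\subsection{The Dependency Triad}

The analyst holds a conditional distribution $P_K$ and a matrix $\Delta$ such that $|P_A-P_K|\le\Delta$ entrywise. Put $\Pl=P_K-\Delta$ and $\Pu=P_K+\Delta$.

\begin{definition}[{DT~\cite[Definition~V.1]{dt}}]\label{def:dt}
Let $\phi$ be the maximum of $\sum_{i\in S}(G_i-G'_i)$ over $x,x'\in\mathcal X_k$, $S\subseteq[b]$, and vectors with $\Pl(\cdot|x)\le G\le\Pu(\cdot|x)$ and $\Pl(\cdot|x')\le G'\le\Pu(\cdot|x')$. The triad is
\begin{align}
\alpha&=\ln\max_{i,x,x':\,\Pl(i|x')>0}\frac{\min\{1,\Pu(i|x)\}}{\Pl(i|x')},\label{eq:alpha}\\
\delta&=\max_{x,x'}\sum_{i:\,\Pl(i|x')\le0}\Pu(i|x),\label{eq:delta}\\
\beta&=\ln\frac{1+\phi+e^\alpha(\delta-1)-2\delta}{1+(\phi-1)e^\alpha-\delta}.\label{eq:beta}
\end{align}
\end{definition}

We follow~\cite[Algorithm~1]{dt} in taking the logarithm in~\eqref{eq:alpha} and in setting $\alpha=0$ when the index set is empty.\footnote{The displayed definition in~\cite{dt} omits this logarithm. Our proof works for any larger $\alpha$, so it covers that reading too. It also works whether or not $G$ and $G'$ are required to sum to one in the definition of $\phi$.} The numbers $\alpha,\delta,\phi$ are nonnegative (for $\alpha$, take $x=x'$). Throughout the paper,
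\[
t=e^\varepsilon-1,\qquad\kappa=e^\alpha-1.
\]
The estimator of~\cite[Algorithm~2]{dt} is
\begin{equation}\label{eq:est}
\DT_{\alpha,\beta,\delta}(\varepsilon)=
\begin{cases}
\ln(1+\delta t)&\text{if }\delta t>\kappa,\\
\ln(N/D)&\text{otherwise,}
\end{cases}
\end{equation}
where
\begin{align*}
N&=e^\alpha+\delta-e^\alpha\delta-\delta e^\varepsilon+e^{\alpha+\varepsilon}(e^\beta+\delta-1)-1,\\
D&=\delta(e^\varepsilon-1)-e^\varepsilon+e^\beta(e^\alpha+\delta+e^\varepsilon-\delta e^\varepsilon-1).
\end{align*}
The second branch presupposes $\alpha>0$. If $\alpha=0$, then $\beta$ is undefined, or $\beta=0$ and $D=0$.

\section{Motivation}\label{sec:motivation}

Formula~\eqref{eq:est} becomes much shorter when $\beta$ is eliminated. For $\kappa,\delta,\phi,t\ge0$, define
\begin{equation}\label{eq:s}
s_\phi(t)=
\begin{cases}
\delta&\text{if }\delta t\ge\kappa,\\[2pt]
\dfrac{\kappa\phi}{(\kappa-\delta t)+\phi t}&\text{if }\delta t<\kappa.
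\end{cases}
\end{equation}
Put $w=e^{\alpha+\beta}-1$ and $h=(1-\delta)(e^\beta-1)$. Exponentiating~\eqref{eq:beta} and clearing the denominator gives
\begin{equation}\label{eq:rel}
\kappa h=(\phi-\delta)w.
\end{equation}

\begin{lemma}\label{lem:form}
Let $\alpha>0$, $\delta,\phi\ge0$ and $\beta$ satisfy~\eqref{eq:rel}. Then $\DT_{\alpha,\beta,\delta}(\varepsilon)=\ln(1+t\,s_\phi(t))$ wherever the left side is defined.
\end{lemma}

\begin{proof}
Substituting $e^\varepsilon=1+t$ gives $D=w+th$ and $N=D+t(\kappa h+\delta w)$. By~\eqref{eq:rel}, $N-D=t\phi w$ and $\kappa D=w(\kappa-\delta t+\phi t)$. Hence, if $D\ne0$,
\[
\frac ND=1+\frac{t\kappa\phi}{\kappa-\delta t+\phi t}.
\]
At $\delta t=\kappa$ this equals $1+\delta t$.
\end{proof}

The denominator in~\eqref{eq:s} is the sum of two nonnegative numbers, $\kappa-\delta t$ and $\phi t$. These will be our weights.

\section{Methodology}\label{sec:method}

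\begin{theorem}[{\cite[Theorem~IV.8]{dt}}]\label{thm:main}
Let $|P_A-P_K|\le\Delta$, and take the parameters of Definition~\ref{def:dt}. For every $\varepsilon\ge0$,
\[
\CPL(\varepsilon)\le\ln\bigl(1+t\,s_\phi(t)\bigr).
\]
By Lemma~\ref{lem:form}, the right side is the DT estimate whenever that estimate is defined.
\end{theorem}

\begin{proof}
Fix an $\varepsilon$-LDP mechanism $M$, an output $y$, and two rows $G=P_A(\cdot|x)$ and $G'=P_A(\cdot|x')$.

\emph{Step 1: the likelihood ratio.} Let $m=\min_iM(y|i)$. By LDP, $m>0$ and $M(y|i)=m(1+tf_i)$ for some $f\in[0,1]^b$. Put
\[
u=\sum_if_iG_i,\qquad v=\sum_if_iG'_i,\qquad d=u-v.
\]
The ratio in~\eqref{eq:cpl} equals
\[
\frac{1+tu}{1+tv}=1+t\,\frac{d}{1+tv},
\]
so it suffices to show that $d\le s_\phi(t)(1+tv)$.

\emph{Step 2: two inequalities.} Since $d\le\sum_{i:\,G_i>G'_i}(G_i-G'_i)$, the definition of $\phi$ gives
\begin{equation}\label{eq:one}
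d\le\phi.
\end{equation}
By~\eqref{eq:alpha}, $G_i\le e^\alpha G'_i$ whenever $\Pl(i|x')>0$. By~\eqref{eq:delta}, the remaining indices have total $G$-mass at most $\delta$. Thus $u\le e^\alpha v+\delta$, that is,
\begin{equation}\label{eq:two}
d\le\delta+\kappa v.
\end{equation}

\emph{Step 3: their weighted sum.} If $\delta t\ge\kappa$, then~\eqref{eq:two} gives $d\le\delta(1+tv)$. Otherwise, add $\kappa-\delta t$ times~\eqref{eq:one} to $\phi t$ times~\eqref{eq:two}:
\begin{align*}
(\kappa-\delta t+\phi t)\,d&\le(\kappa-\delta t)\phi+\phi t(\delta+\kappa v)\\
&=\kappa\phi\,(1+tv).\qedhere
\end{align*}
\end{proof}

\section{Further Guarantees of the Dependency Triad}\label{sec:further}

The main proof is now complete. Two observations let us reuse it. First, Step~3 is valid for \emph{any} $\kappa,\delta,\phi\ge0$ that satisfy~\eqref{eq:one} and~\eqref{eq:two}. Second, Step~1 loses nothing. For each $f\in[0,1]^b$, the mechanism
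\[
M(1|i)=\frac{1+tf_i}{2+t},\qquad M(0|i)=\frac{1+t(1-f_i)}{2+t}
\]
is $\varepsilon$-LDP, and therefore
\begin{equation}\label{eq:exact}
\CPL(\varepsilon)=\ln\max_{G,G'}\ \max_{f\in[0,1]^b}\Bigl(1+\frac{td}{1+tv}\Bigr),
\end{equation}
where $G,G'$ range over the rows. The objective is monotone in each $f_i$ separately, so a $0/1$ vector attains the maximum. Thus~\eqref{eq:exact} agrees with the maximization over subsets that defines $\CPL$ in~\cite{dt}. We write $\CPL(\varepsilon;G,G')$ for~\eqref{eq:exact} restricted to one ordered pair.

\subsection{Computing the Parameters}

Algorithm~1 of~\cite{dt} caps $\delta$ at $1$ and replaces $\phi$ by the value of a linear program, recalled in Appendix~\ref{app:lp}.

\begin{corollary}\label{cor:lp}
Theorem~\ref{thm:main} also holds with the parameters computed by that algorithm.
\end{corollary}

\noindent\emph{Proof sketch.} The actual rows are feasible for the linear program, so Step~2 is unaffected. Appendix~\ref{app:lp} has the details.

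\subsection{Calibrating at a Positive Budget}

One can also fit $\beta$ to the exact leakage at a budget $\varepsilon_0>0$. Put $t_0=e^{\varepsilon_0}-1$, and define $\lambda\ge0$ by $\CPL(\varepsilon_0)=\ln(1+\lambda t_0)$. In this notation, after a common factor $-t_0$ is cancelled, the calibrated parameter of~\cite[Theorem~IV.4]{dt} is
\begin{equation}\label{eq:beta0}
\beta_0=\ln\frac{(1-\delta)(\kappa-\lambda t_0)-(\lambda-\delta)}{(1-\delta)(\kappa-\lambda t_0)-e^\alpha(\lambda-\delta)}.
\end{equation}

\begin{theorem}[{\cite[Theorem~IV.4]{dt}}]\label{thm:cal}
Let $\CPL$ refer either to all pairs of rows or to one ordered pair. Suppose that $\alpha>0$ and $\delta\ge0$ satisfy~\eqref{eq:two} for these pairs and all $f\in[0,1]^b$. Then $\CPL(\varepsilon)\le\DT_{\alpha,\beta_0,\delta}(\varepsilon)$ at every $\varepsilon\ge\varepsilon_0$ where the right side is defined.
\end{theorem}

\noindent\emph{Proof sketch.} Replace~\eqref{eq:one} by $d\le\lambda(1+t_0v)$, and use the weights $\kappa-\delta t$ and $\lambda(t-t_0)$. Appendix~\ref{app:cal} has the details.

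\subsection{Tightness}

\begin{theorem}[{\cite[Theorem~IV.3]{dt}}]\label{thm:tight}
Let $\alpha,\gamma>0$ and $0\le\delta<1$. Consider all pairs of probability vectors with
\[
G_i\le e^\alpha G'_i+\tilde\delta_i,\qquad G'_i\le e^\gamma G_i+\hat\delta_i,
\]
where $\tilde\delta$ and $\hat\delta$ are nonnegative vectors, each with sum at most $\delta$. The maximum of $\CPL(\varepsilon;G,G')$ over these pairs is $\DT_{\alpha,\gamma,\delta}(\varepsilon)$. One pair attains it for all $\varepsilon\ge0$.
\end{theorem}

\begin{corollary}[{\cite[Theorem~IV.1]{dt}}]\label{cor:ratios}
Let $Q$ be the vector of entrywise ratios of two distinct positive probability vectors, with largest entry $e^\alpha$ and smallest entry $e^{-\gamma}$. Over all positive pairs with ratio vector $Q$,
\[
\sup\CPL(\varepsilon;G,G')=\ln\frac{e^\alpha-1+e^{\alpha+\varepsilon}(e^\gamma-1)}{e^\varepsilon(e^\gamma-1)+e^\gamma(e^\alpha-1)}.
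\]
In particular, only the two extreme entries of $Q$ matter.
\end{corollary}

\noindent\emph{Proof sketch.} The two families of constraints imply~\eqref{eq:one} with the value of $\phi$ that corresponds to $\beta=\gamma$. A pair on four symbols gives equality. Appendix~\ref{app:tight} proves both statements, and shows that Theorem~\ref{thm:main} can hold with equality at all budgets at once.

\section{Evaluation}\label{sec:eval}

Table~\ref{tab:compare} lists the stages through which~\cite{dt} reaches the main theorem, and what replaces each of them here. The calibration and the limit disappear because $\phi$ is used directly as a constraint. Uncertainty needs no separate argument because~\eqref{eq:one} and~\eqref{eq:two} are proved for the actual rows with the final parameters.

\begin{table}[h]
\centering
\caption{Stages in the two proofs of Theorem~\ref{thm:main}.}\label{tab:compare}
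\begin{tabular}{p{0.58\columnwidth}p{0.3\columnwidth}}
\hline
Proof in~\cite{dt} & This paper\\
\hline
Reduction to subsets, cited from~\cite{hcc} & Step 1\\
Fractional program, solved in three cases and then optimized over subsets (Theorem~IV.3) & Steps 2 and 3\\
Calibration, compared within and across the segments of a greedy algorithm (Theorem~IV.4) & Not needed\\
Limit $\varepsilon_0\to0$, giving the formula for $\beta$ (Corollary~IV.5) & A substitution (Lemma~\ref{lem:form})\\
Monotonicity of the estimator in $\alpha,\beta,\delta$, and of $\beta$ in $\phi$ & Not needed\\
\hline
\end{tabular}
\end{table}

The form~\eqref{eq:s} is also defined for all inputs, whereas~\eqref{eq:beta} is not. For example, let every row of $P_K$ be $(0.5,0.5)$ and every entry of $\Delta$ be $0.05$. Definition~\ref{def:dt}, read as printed without normalizing $G$ and $G'$, gives $e^\alpha=11/9$, $\delta=0$ and $\phi=0.2$. The argument of the logarithm in~\eqref{eq:beta} is then $-1$. The inequality of Theorem~\ref{thm:main} still applies, as it does when $\alpha=0$ or $\delta\ge1$.

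\section{Related Work}\label{sec:related}

\subsection{CPL Computation}

Cao et al.~\cite{cao} express leakage under temporal correlation as a linear-fractional program. Jayawardana et al.~\cite{hcc} develop the corresponding analysis for attributes under LDP. Identity~\eqref{eq:exact} belongs to this line of work. The normalization in Step~1 and the two-output mechanism are familiar from the extremal mechanisms of Kairouz, Oh and Viswanath~\cite{extremal}.

\subsection{Testing Regions and Privacy Amplification}

Inequalities~\eqref{eq:one} and~\eqref{eq:two} say that $P_A$, regarded as a mechanism, is $(\alpha,\delta)$-differentially private with total variation at most $\phi$. Ghazi and Issa~\cite{ghazi} study this combination of constraints and determine its behavior under composition. The pair in Appendix~\ref{app:tight} is an asymmetric version of the four-symbol pair of Kairouz, Oh and Viswanath~\cite{composition}.

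From this viewpoint, Theorem~\ref{thm:main} concerns privacy amplification by post-processing. Balle et al.~\cite{balle} analyze such amplification through the hockey-stick divergence $E_r(G\|G')=\max_f(u-rv)$. The closest antecedent of Step~3 is the technique of bounding the convex function $r\mapsto E_r$ by a chord; see Nuradha, George and Hirche~\cite[Lemma~1]{nuradha}, who build on~\cite{zamanlooy,hirche}. Our weighted sum is such an interpolation between $r=1$ and $r=e^\alpha$, and certifying a bound by nonnegative weights is ordinary linear programming duality. We claim neither technique as new. What we add is the observation that the DT estimator is exactly this interpolation, with explicit weights that make divergences and contraction theorems unnecessary.

\section{Conclusion}\label{sec:conclusion}

The Dependency Triad records two linear constraints on each pair of rows. Its leakage bound is their sum with weights $\kappa-\delta t$ and $\phi t$. When the first weight would be negative, the second constraint suffices alone.

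\noindent\textbf{Limitations and Future work - }Like the theorem it proves, our argument concerns pairwise leakage under pure LDP. It does not address total leakage across many attributes. An extension to approximate LDP would need a replacement for Step~1.

\appendices

\section{Proof of Corollary~\ref{cor:lp}}\label{app:lp}

For each pair $x,x'$, the algorithm sets
\begin{align*}
M_i^+&=\max\{0,\Pu(i|x)-\Pl(i|x')\},\\
M_i^-&=\max\{0,\Pu(i|x')-\Pl(i|x)\}.
\end{align*}
It maximizes $\sum_iz_i$ subject to
\[
0\le z_i\le\frac{M_i^+}{M_i^++M_i^-}\,(G_i-G'_i+M_i^-),
\]
where $G,G'$ sum to one and obey the bounds in Definition~\ref{def:dt}. We read the fraction as $0$ if $M_i^+=M_i^-=0$. The largest optimal value over $x,x'$ is used as $\phi$.

\begin{proof}
For the actual rows, $G_i-G'_i\in[-M_i^-,M_i^+]$. The upper bound on $z_i$ is the chord of the convex function $r\mapsto\max\{r,0\}$ over this interval, evaluated at $G_i-G'_i$. Hence $z_i=\max\{G_i-G'_i,0\}$ is feasible, which gives~\eqref{eq:one}. Capping $\delta$ at $1$ preserves~\eqref{eq:two}, since no set has $G$-mass above $1$. Steps~1 and~3 are unchanged.
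\end{proof}

\section{Proof of Theorem~\ref{thm:cal}}\label{app:cal}

\begin{proof}
If $\delta t>\kappa$, the first case of Step~3 gives the claim from~\eqref{eq:two} alone. So let $\delta t_0\le\delta t\le\kappa$. By~\eqref{eq:exact}, every pair considered and every $f$ satisfy
\begin{equation}\label{eq:cal}
d\le\lambda(1+t_0v),
\end{equation}
with equality for some choice.

We first put the estimator in the form~\eqref{eq:s}. For a choice with equality in~\eqref{eq:cal}, inequality~\eqref{eq:two} gives
\[
\lambda t_0(1+t_0v)=t_0d\le\delta t_0+\kappa t_0v\le\kappa(1+t_0v).
\]
Thus $\lambda t_0\le\kappa$. Equality would force $\delta t_0=\kappa$ and $\lambda=\delta$, leaving~\eqref{eq:beta0} undefined. We may therefore set
\[
q=\frac{\lambda-\delta}{\kappa-\lambda t_0},\qquad
\phi_0=\delta+\kappa q=\frac{\lambda(\kappa-\delta t_0)}{\kappa-\lambda t_0}\ge0.
\]
Equation~\eqref{eq:beta0} reads $e^{\beta_0}=(1-\delta-q)/(1-\delta-e^\alpha q)$. For $\beta=\beta_0$ this gives $h=qw$, which is~\eqref{eq:rel} with $\phi=\phi_0$. By Lemma~\ref{lem:form}, the estimator equals $\ln(1+t\,s_{\phi_0}(t))$.

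If $\delta t=\kappa$, the first case of Step~3 applies again. Otherwise, substituting $\phi_0$ into~\eqref{eq:s} yields
\[
s_{\phi_0}(t)=\frac{\lambda(\kappa-\delta t_0)}{(\kappa-\delta t)+\lambda(t-t_0)}.
\]
Add $\kappa-\delta t$ times~\eqref{eq:cal} to $\lambda(t-t_0)$ times~\eqref{eq:two}:
\[
\bigl(\kappa-\delta t+\lambda(t-t_0)\bigr)\,d\le\lambda(\kappa-\delta t_0)(1+tv).
\]
This is $d\le s_{\phi_0}(t)(1+tv)$, as Step~1 requires.
\end{proof}

\section{Proofs of Theorem~\ref{thm:tight} and Corollary~\ref{cor:ratios}}\label{app:tight}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Set
\[
q=\frac{(1-\delta)(e^\gamma-1)}{e^{\alpha+\gamma}-1},\qquad\phi=\delta+\kappa q.
\]
Then~\eqref{eq:rel} holds with $\beta=\gamma$, and $D=w+th>0$. Hence $\DT_{\alpha,\gamma,\delta}(\varepsilon)=\ln(1+t\,s_\phi(t))$.

Summing the two families of constraints against $f_i$ and $1-f_i$, respectively, gives
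\[
u-e^\alpha v\le\delta,\qquad e^\gamma u-v\le e^\gamma-1+\delta.
\]
The first inequality is~\eqref{eq:two}. Adding the two with weights $e^\gamma-1$ and $\kappa$ gives
\begin{align*}
(e^{\alpha+\gamma}-1)\,d&\le(e^\gamma-1)(\kappa+\delta)+\kappa\delta\\
&=(e^{\alpha+\gamma}-1)\,\phi,
\end{align*}
which is~\eqref{eq:one}. Step~3 now proves the upper bound.

For equality, take
\begin{equation}\label{eq:pair}
\begin{aligned}
G&=(\delta,\ e^\alpha q,\ 1-\delta-e^\alpha q,\ 0),\\
G'&=(0,\ q,\ 1-\delta-q,\ \delta).
\end{aligned}
\end{equation}
The middle entries are positive and have ratios $e^\alpha$ and $e^{-\gamma}$, so the pair is admissible. The vectors $f=(1,0,0,0)$ and $f=(1,1,0,0)$ make $d/(1+tv)$ equal to $\delta$ and to
\[
\frac{\phi}{1+tq}=\frac{\kappa\phi}{\kappa-\delta t+\phi t},
\]
respectively. These are the two branches of~\eqref{eq:s}, so~\eqref{eq:exact} gives equality for every $\varepsilon$.
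\end{proof}

If $\gamma\le\alpha$ and $\Delta=0$, the matrix with rows~\eqref{eq:pair} has triad $(\alpha,\gamma,\delta)$. For this matrix, Theorem~\ref{thm:main} is an equality at every budget.

\begin{proof}[Proof of Corollary~\ref{cor:ratios}]
The stated value is $\DT_{\alpha,\gamma,0}(\varepsilon)$, so it is an upper bound by Theorem~\ref{thm:tight}. Take~\eqref{eq:pair} with $\delta=0$, and place its two nonzero coordinates where $Q$ is largest and smallest. Mix this pair, with weights $1-\eta$ and $\eta$, with a positive pair whose ratio vector is $Q$. For $0<\eta<1$ the mixture is positive and has ratio vector $Q$. By continuity of~\eqref{eq:exact}, its leakage tends to the bound as $\eta\to0$.
\end{proof}

\end{document}
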